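# Exact Error Exponents for the IDEA Intrinsic Dimension Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local estimators of intrinsic dimension treat a small neighborhood of a data point as a uniform sample from a ball. For the estimator IDEA this was justified by a limit theorem for smooth densities, which gives consistency but no error probability. In this paper we bound the effect of any departure from uniformity by its relative entropy, with the optimal dependence on the dimension d. We deduce the exact exponential rate at which IDEA fails, for every rectifiable distribution and every number of neighbors k with k → ∞ and k/N → 0. The rate does not depend on the density, the manifold, the ambient space or k. From N points, the rounded estimate is too small with probability exp(−Θ(N/d)) and too large with probability exp(−Θ(N log(d+1)/d)). Replacing one average by a median gives an exponent bounded below by an absolute constant.

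**Keywords:** Intrinsic dimension estimation, nearest neighbors, large deviations, entropy inequalities.

## 1 Introduction

Data recorded in $\mathbb R^D$ often lie on a set of much smaller dimension $d$, and most dimensionality reduction methods need $d$ as an input. *Global* estimators infer it from the shape of the whole sample. *Local* estimators, such as that of Levina and Bickel [10], use the distances between nearby points (see [3] for a survey).

IDEA is a local estimator due to Rozza, Lombardi, Rosa, Casiraghi and Campadelli [14]. Let $X_1,\dots,X_N$ be independent with law $\mu$, and let $R_{i,j}$ be the distance from $X_i$ to its $j$-th nearest neighbor. The estimator is
$$m_i=\frac1k\sum_{j=1}^k\frac{R_{i,j}}{R_{i,k+1}},\qquad \hat m=\frac1N\sum_{i=1}^Nm_i,\qquad \hat d=\frac{\hat m}{1-\hat m}.$$
(The denominator is the radius of the neighborhood, as in the derivation in [14]; the displayed formulas there misprint it.) Theorem 1 of [14] says that a smooth density becomes uniform on shrinking balls. From it the authors derive the consistency of $\hat d$, for smooth locally isometric embeddings, when
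$$k=k_N\to\infty,\qquad k/N\to0. \tag{1}$$

More is known about related estimators. For fixed $k$, Penrose and Yukich [13] prove laws of large numbers and central limit theorems on $C^1$ manifolds, and Ong et al. [12] apply their framework to a new ratio statistic. Dutta et al. [5] expand the bias of the fixed-radius likelihood estimator, and Andersson [1] proves concentration for a Gaussian kernel estimator.

The closest result to ours is by Farahmand, Szepesvári and Audibert [6]. They bound the error probability of a nearest neighbor estimator by an expression of the form $\exp(-c'N/(c^dk)^2)$. This exponent is exponentially small in $d$, and it is $o(N)$ under (1). Large deviation principles for spatial graphs are known for homogeneous Poisson input and a fixed local rule [15]. Under reach conditions, estimators of a different kind have superexponentially small error [8]. To our knowledge, the true exponent of an estimator based on distance ratios has not been determined under (1).

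Here we determine it for IDEA. We assume only that $\mu$ is *$d$-rectifiable*: it is absolutely continuous with respect to $d$-dimensional Hausdorff measure and is carried by countably many Lipschitz images of $\mathbb R^d$. This class contains the model of [14], and requires no continuity, boundedness or isometry. We show that
$$\mathbb P(\hat d\le s)\quad(0<s<d)\qquad\text{and}\qquad \mathbb P(\hat d\ge s)\quad(s>d)$$
equal $\exp\big(-N I_d(\tfrac{d-s}{s+1})+o(N)\big)$, where the function $I_d$ depends on $d$ alone. Up to absolute constants,
$$I_d(z)\asymp z\quad(0<z\le d/2),\qquad I_d(z)\asymp|z|\log(d+1)\quad(-\tfrac12\le z<0). \tag{2}$$

Section 2 contains the entropy inequality, the exact exponent and a median correction. Section 3 proves (2), and Section 4 discusses limitations and open questions.

## 2 The Estimator and Its Errors

We first study the population version of IDEA (see Section 2.1), then the sample version (see Section 2.2), and then its median variant (see Section 2.3). Throughout, $c$ and $C$ are positive absolute constants and $C_D$ depends only on $D$.

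### 2.1 Theoretical Results

Normalize volume in $\mathbb R^d$ so that the unit ball has volume one. For a function $f$ that is periodic with a cubic period cell, let $\langle f\rangle$ be its mean. Write $\|f\|_2^2=\langle f^2\rangle$ and $|E|=\langle 1_E\rangle$.

A *profile* is a measurable periodic function $w$, of any period, that is bounded away from $0$ and $\infty$ and has $\langle w\rangle=1$. Its relative entropy is
$$H=H(w)=\langle\Psi(w)\rangle,\qquad\Psi(a)=a\log a-a+1.$$

Let $A_tf(x)$ and $S_tf(x)$ be the averages of $f$ over the ball of volume $t$ centered at $x$ and over its boundary, so that $tA_t=\int_0^tS_u\,\mathrm du$. The neighborhood of $x$ is the ball of $w$-mass one. Its volume $\tau=\tau(x)$ solves $\tau A_\tau w(x)=1$, and its radius is $r(x)=\tau^{1/d}$. Define
$$\phi(u)=d-(d+1)u^{1/d},\qquad L_\sigma f=\int_0^\sigma\phi(t/\sigma)S_tf\,\mathrm dt,$$
$$\xi(x)=L_{\tau(x)}w(x),\qquad\Phi(w)=\langle w\xi\rangle.$$
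Thus $\Phi(w)$ is the population value of
$$Z_N=d-(d+1)\hat m=\frac{d-\hat d}{\hat d+1},$$
and $\Phi(1)=0$. Equivalently,
$$\xi(x)+1=(d+1)\int\Big(1-\frac{|y-x|}{r(x)}\Big)_+w(y)\,\mathrm dy\in[0,d+1]. \tag{3}$$

Put $g=|\sqrt w-1|$. We use the following elementary facts, where $0<u\le1$ and $a\ge0$:
$$\int_0^1\phi=0,\qquad|u\phi'(u)|\le2,\qquad-1\le\phi(u)\le\min\{d,2\log(1/u)\}, \tag{4}$$
$$g^2\le\Psi(w),\qquad|w-1|\le g^2+2g,\qquad w\le2+2g^2,\qquad ab\le\Psi(a)+e^b. \tag{5}$$

We first show that little mass has a large neighborhood. A covering argument would lose a factor exponential in $d$. We use instead that $A_t$ is almost positive definite, an idea familiar from bounds on distance-avoiding sets [11].

**Lemma 1.** *For $t\ge2$ we have $\langle w1_{\{\tau>t\}}\rangle\le CH\,(1/t+1/d)$.*

*Proof.* Put $\alpha=d/2$. The Fourier multipliers of $A_t$ have the form $a=\Gamma(\alpha+1)(2/y)^\alpha J_\alpha(y)$, and $|a|\le1$. The Bessel function $J_\alpha$ is positive on $(0,\alpha]$ and bounded by one in modulus [19]. By Stirling's formula, $a\ge-\epsilon$ with $\epsilon=Ce^{-d/7}$. Hence $a^2\le a+2\epsilon$.

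Let $K=e^{2+d/14}$ and $f=w1_{\{\tau>t,\,w\le K\}}$. Where $f>0$ we have $A_tf\le A_tw\le1/t$. Parseval's identity gives
$$\|A_tf\|_2^2\le\langle fA_tf\rangle+2\epsilon\|f\|_2^2\le(1/t+C/d)\langle f\rangle.$$
Since $A_t$ is self-adjoint and $(1-w)_+\le2g$, we also have
$$\tfrac12\langle f\rangle\le\langle f\,(1-A_tw)\rangle=\langle(A_tf)(1-w)\rangle\le2\sqrt H\,\|A_tf\|_2.$$
Together these give $\langle f\rangle\le CH(1/t+1/d)$. Finally, on $\{w>K\}$ we have $w\le14\Psi(w)/d$. □

Next we show that spherical averages vary slowly with the volume. The proof interpolates between contraction in $L^1$ and smoothness in $L^2$, in the spirit of Stein [16], with dimension-free multiplier bounds of the kind used by Bourgain [4].

**Lemma 2.** *Let $d\ge3$, $n_0=\lfloor(d-1)/2\rfloor$, $w_1=\min\{w,e^{n_0+1}\}$ and $w_2=w-w_1$. Then $\langle w_2\rangle\le CH/d$. Moreover, $W_t=t\partial_tS_tw_1$ exists in $L^2$, and for every $t>0$ and every $0\le\chi\le1$ with the same period as $w$,*
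$$\langle\chi|W_t|\rangle\le\frac Cd\big(H+\sqrt H\,\|\chi\|_2\big).$$

*Proof.* The first claim holds because $\Psi(w)\ge n_0w$ where $w_2>0$.

The multiplier of $S_t$ at frequency $\zeta$ is $\mathbb E\cos(t^{1/d}|\zeta|\Theta)$, where $\Theta\ge0$ and $\Theta^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$. Let $1\le n\le n_0$. By the product rule for beta variables, $-\log\Theta$ is a sum of independent exponential variables of rates $1,3,\dots,2n-1$ and an independent remainder. Convolving a bounded function with an exponential density of rate $\lambda$, and then differentiating, multiplies its supremum norm by at most $2\lambda$. Since $1\cdot3\cdots(2n-1)\le n^n$, we obtain
$$\|(t\partial_t)^nS_tf\|_2\le(2n/d)^n\|f\|_2. \tag{6}$$

Write $w_1=f_1+\dots+f_{n_0}$, where $f_1=\min\{w,e^2\}$ and $f_n=\min\{w,e^{n+1}\}-\min\{w,e^n\}$ for $n\ge2$. It suffices to bound $\langle\chi W_t\rangle$ for signed $\chi$ with $|\chi|\le1$. Put $b=\|\chi\|_2^2$ and assume $H>0$. Since $\|f_1-1\|_2\le C\sqrt H$, (6) shows that $f_1$ contributes at most $C\sqrt{Hb}/d$.

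For $n\ge2$ put $a_n=\langle f_n\rangle$. Then $\|f_n\|_2^2\le e^{n+1}a_n$, and
$$\sum_{n\ge2}na_n\le\langle w\log w\,1_{\{w>e^2\}}\rangle\le2H.$$
The Landau–Kolmogorov inequality on the line [9] states that $\|F'\|_\infty\le2\|F\|_\infty^{1-1/n}\|F^{(n)}\|_\infty^{1/n}$. Apply it to $F(s)=\langle\chi S_{e^s}f_n\rangle$, using $|F|\le a_n$ and (6). For any $\lambda\ge2$ this gives
$$\|F'\|_\infty\le\frac{Cn}d\,a_n^{1-\frac1{2n}}b^{\frac1{2n}}\le\frac{Cn}d\big(\lambda a_n+\lambda^{1-2n}b\big),$$
where the last step distinguishes whether $b\le\lambda^{2n}a_n$. The sum over $n$ is at most $(C/d)(\lambda H+b/\lambda)$. Take $\lambda=2+\sqrt{b/H}$. □

We record some consequences for $d\ge3$. Integration by parts gives
$$L_\sigma w_1=-\int_0^\sigma d\,\big(1-(t/\sigma)^{1/d}\big)W_t\,\mathrm dt.$$
This holds in $L^2$ for each $\sigma$, and hence, by continuity in $\sigma$, for all $\sigma$ at almost every $x$. The weight lies in $[0,\log(\sigma/t)]$, and its derivative in $\sigma$ lies in $[0,1/\sigma]$. Set
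$$B_T=\int_0^T\Big(1+2\log\frac Tt\Big)|W_t|\,\mathrm dt,\qquad B'_T=\int_0^T\Big(1+2\log\frac Tt\Big)S_tw_2\,\mathrm dt.$$
Then
$$|L_\sigma w_1|\le B_T,\quad|L_\sigma w_2|\le B'_T\quad(\sigma\le T),\qquad|L_\sigma w_1-L_1w_1|\le2|\sigma-1|B_2\quad(\tfrac12\le\sigma\le2). \tag{7}$$
For $E=\{\tau\le T,\ |\xi|>\lambda T/d\}$, Lemma 2 gives
$$\frac{\lambda T}d|E|\le\langle1_E(B_T+B'_T)\rangle\le\frac{CT}d\big(H+\sqrt{H|E|}\big).$$
Therefore, for all $T,\lambda>0$,
$$\big|\{\tau\le T,\ |\xi|>\lambda T/d\}\big|\le CH(\lambda^{-1}+\lambda^{-2}). \tag{8}$$

The next theorem takes the place of Theorem 1 of [14]. It needs no continuity and no passage to the limit. Since the period is arbitrary, it holds at every neighborhood size.

**Theorem 1.** *For every $d\ge1$ and every profile $w$,*
$$-\frac{C}{\log(d+1)}\,H(w)\le\Phi(w)\le C\,H(w).$$

*Proof. Step 1: $|\Phi|\le CH$.* Define
$$q=\int_0^2t^{-1/2}S_t(g^2)\,\mathrm dt,\qquad M=\sup_{t\in[1/2,2],\,t\ne1}\frac1{t-1}\int_1^tS_ug\,\mathrm du.$$
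Clearly $\langle q\rangle\le3H$. We bound $M$ by the method of rotations (compare [17]). Substitute $u=\rho^d$, and note that $\rho^{d-1}\in[\frac12,2]$. This gives
$$M(x)\le4\,\mathbb E_\omega(M_\omega g+M_{-\omega}g)(x+\omega),$$
where $\omega$ is a uniform unit vector and $M_\omega$ is the one-sided maximal operator in direction $\omega$. By the maximal ergodic theorem, $M_\omega$ has norm at most $2$ on $L^2$. Hence $\langle M^2\rangle\le CH$.

Put $\Delta_t=|S_tw-1|\le S_t(g^2)+2S_tg$. By Cauchy–Schwarz,
$$\int_0^2(1+|\log t|)\Delta_t\,\mathrm dt\le C(q+\sqrt q).$$
The same bound therefore holds for $|tA_tw-t|$ when $t\le2$. It also holds for $|L_\sigma w|$ when $\sigma\in[\frac12,2]$, since $L_\sigma$ annihilates constants. So there is an absolute $c_0\in(0,1]$ such that
$$q\le c_0\quad\Longrightarrow\quad\tau\in[\tfrac12,2]\ \text{ and }\ |\tau-1|+|\xi|\le C\sqrt q. \tag{9}$$

Suppose $q\le c_0$. By (4), $|\phi(t/\tau)-\phi(t)|\le2|\log\tau|$ for $t\le\min\{1,\tau\}$, and so
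$$|\xi-L_1w|\le C|\tau-1|\int_0^2\Delta_t\,\mathrm dt+C\Big|\int_1^\tau\Delta_t\,\mathrm dt\Big|\le C(q+\sqrt q\,M).$$
Moreover $|w-1|\,|\xi|\le C(g^2+q)$.

Suppose instead $q>c_0$. Then $|L_1w|\le Cq$ and $w\xi\ge-w\ge-C(q+g^2)$. Put $V=\min\{d,2\log_+(\tau/2)\}$, so that $\phi(t/\tau)\le V+2\log_+(2/t)$. Since $S_tw\,\mathrm dt$ is a probability measure on $[0,\tau]$, Jensen's inequality gives
$$\xi\le V+4\log\Big(1+\sqrt2\int_0^2t^{-1/2}S_tw\,\mathrm dt\Big)\le V+4\log(Cq).$$
By (5), $w\xi\le wV+4\Psi(w)+Cq$.

In both cases,
$$|w\xi-L_1w|\le C(\Psi(w)+q+M^2)+wV.$$
We have $\langle L_1w\rangle=0$, and Lemma 1 gives
$$\langle wV\rangle=\int_0^d\langle w1_{\{\tau>2e^{s/2}\}}\rangle\,\mathrm ds\le CH.$$
Hence $|\Phi|\le CH$.

*Step 2: the logarithm.* By Step 1 we may assume $d\ge8$. Let $\Omega=\{q\le c_0,\ w\le2\}$ and $\chi=\min\{1,g+\sqrt q\}$. Then $\|\chi\|_2^2\le CH$, and $\chi\ge c$ outside $\Omega$. By (7) and (9),
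$$|w\xi1_\Omega-L_1w_1|\le C\chi B_2+2B'_2.$$
Since $\langle L_1w_1\rangle=0$, Lemma 2 gives $|\langle w\xi1_\Omega\rangle|\le CH/d$.

Outside $\Omega$ we have $w\le C(g^2+q)$, so $\Omega^c$ has $w$-mass at most $CH$. Let $T=d^{1/3}$ and $E=\{\tau\le T,\ |\xi|>1/T\}$. Inequality (8) with $\lambda=T$ gives $|E|\le CH/T$. By (5),
$$\langle w1_E\rangle\le\frac{H+T|E|}{\log T}\le\frac{CH}{\log d}.$$
By Lemma 1, $\{\tau>T\}$ has $w$-mass at most $CH/T$. We have $\xi\ge-1$ on these two sets and $\xi\ge-1/T$ elsewhere. Thus $\langle w\xi1_{\Omega^c}\rangle\ge-CH/\log d$. □

### 2.2 The Base Algorithm

We shall see that IDEA fails when the sample imitates a non-constant profile at the scale of its neighborhoods, and that this has probability about $e^{-NH(w)}$. Accordingly, define
$$I_d(z)=\begin{cases}\inf\{H(w):\Phi(w)>z\},&0<z<d,\\ \inf\{H(w):\Phi(w)<z\},&-1<z<0.\end{cases}$$
Theorem 1 shows that $I_d>0$. The explicit profiles of Section 3.1 show that $I_d<\infty$.

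Profiles can be combined by *tiling*. Split a large cube into two slabs in proportions $\lambda$ and $1-\lambda$. Fill them with whole period cells of $w$ and of $w'$, and put the value $1$ on what is left. Neighborhood radii stay bounded, so $\xi$ changes only on a vanishing fraction of the cube. As the cube grows, $(\Phi,H)$ tends to the corresponding convex combination. Hence $I_d$ is convex, and so continuous, on each of its two intervals. Taking $w'=1$ gives
$$I_d(\lambda z)\le\lambda I_d(z)\qquad(0<\lambda\le1). \tag{10}$$

We now reduce a rectifiable law to the uniform law on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

**Lemma 3.** *Let $\mu$ be $d$-rectifiable and $0<\delta<1$. There are a random pair $(X,U)$ with $X\sim\mu$ and $U$ uniform on $\mathbb T^d$, finitely many compact sets $G_j\subset\mathbb R^D\times\mathbb T^d$, and constants $\kappa_j>0$, such that:*

1. *$G=\bigcup_jG_j$ has probability at least $1-\delta$;*
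2. *on each factor, the projections of the $G_j$ are pairwise disjoint;*
3. *$(1+\delta)^{-1}|u-u'|\le\kappa_j|x-x'|\le(1+\delta)|u-u'|$ for all $(x,u),(x',u')\in G_j$.*

*Proof.* Up to a null set, a rectifiable set is a countable disjoint union of $(1+\delta)$-bi-Lipschitz images of compact subsets of $\mathbb R^d$ [7, 3.2.18]. Pull $\mu$ back to a probability density on a disjoint union of copies of $\mathbb R^d$.

For large $n$, this density is within $\delta/2$ in total variation of an equal mixture of uniform laws on $n^d$ disjoint cubes. To see this, approximate it by a step density, pack each step with cubes of mass $n^{-d}$, and add the missing $o(n^d)$ cubes arbitrarily. Map these cubes by similarities onto the $n^d$ cells of side $1/n$ in $\mathbb T^d$.

A maximal coupling of the two densities yields $(X,U)$. Let $G_j$ consist of the pairs of images of the points that lie both in the compact chart domain and in a slightly shrunken closed copy of the $j$-th cube. □

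Let $(X_i,U_i)$ be independent copies of this pair, and put $p=(k+2)/N$. Divide $\mathbb T^d$ into $n_N=\lceil(N/\sqrt k)^{1/d}\rceil^d$ equal cubic cells, of diameter $s_N$. Under (1), $n_N=o(N)$ and $s_N^d=o(p)$.

Fix $0<\eta<1/20$. For a density $v$ on $\mathbb T^d$ that is bounded away from $0$ and $\infty$, let $v^\pm$ be the profiles obtained by dilating $v$ until its period cell has volume $1/((1\pm\eta)p)$. Both have the same entropy, denoted $H(v)$. Let $\xi^\pm$ be their local statistics, viewed as functions on $\mathbb T^d$.

**Lemma 4.** *Assume (1), and fix $\delta\le\eta$, $h<\infty$ and $v_0>0$. The following holds for all large $N$. Suppose that the $X_i$ are distinct and that at most $\eta^2N$ pairs lie outside $G$. Let $v\ge v_0$ be a bounded density with $H(v)\le h$, whose cell masses are within $\eta^2$ in total variation of the cell frequencies of the $U_i$. Then a uniform index $i$ and a point $u\sim v$ can be coupled so that, with probability at least $1-C_D\eta$,*
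$$\xi^-(u)-C_D\eta\le d-(d+1)m_i\le\xi^+(u)+C_D\eta. \tag{11}$$
*In particular, $\Phi(v^-)-C_D\eta\le Z_N\le\Phi(v^+)+C_D\eta$.*

*Proof.* For a probability measure $\nu$, let $r_\nu(x,p)$ be the least radius of a closed ball about $x$ with mass at least $p$. If all atoms of $\nu$ have mass less than $p$, then for every $y$,
$$\nu\{x:|x-y|\le r_\nu(x,p)\}\le C_D\,p. \tag{12}$$
This is Stone's cone argument [18]. Cover the directions at $y$ by $C_D$ cones of angular diameter less than $\pi/3$. If $x\ne y$ belongs to the set in (12), the points of its cone at distance in $(0,|x-y|]$ from $y$ lie in the open ball $B(x,|x-y|)$. That ball has mass at most $p$, so each cone contributes at most $p$. On the torus, use the lifts nearest to $y$.

Couple $i$ and $u$ so that $U_i$ and $u$ share a cell with probability at least $1-\eta^2$. Call $(i,u)$ *good* if they do and $(X_i,U_i)\in G$. The bad elements have mass at most $2\eta^2$.

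Take a good center $(i,u)$ with $(X_i,U_i)\in G_j$. For another good element $(l,u')$, put $\rho=\kappa_j|X_i-X_l|$ and $\rho'=|u-u'|$. By Lemma 3 there is $\rho_0>0$, independent of $N$, such that for large $N$,
$$\min\{\rho,\rho'\}\le\rho_0\quad\Longrightarrow\quad\rho\le(1+\eta)\rho'+4s_N,\quad\rho'\le(1+\eta)\rho+4s_N. \tag{13}$$

Let $r=\kappa_jR_{i,k+1}$ and $r_\pm=r_v(u,(1\pm\eta)p)$. Note that $R_{i,k+1}=r_\nu(X_i,p)$ for the empirical measure $\nu$, and that $r_+\to0$ uniformly because $v\ge v_0$. Call the center *regular* if $r_-\ge s_N/\eta$ and each of the three closed balls contains bad mass at most $\eta p$.

By (12), Fubini's theorem and Markov's inequality, the condition on bad mass fails with probability at most $C_D\eta$. For the condition on $r_-$, a maximal $2s_N/\eta$-separated subset of $\{r_-<s_N/\eta\}$ has at most $2/p$ points. Hence this set has volume at most $C_D(s_N/\eta)^d/p=o(1)$. By (5) and $H(v)\le h$, its $v$-mass tends to zero uniformly in $v$. Thus the center is good and regular with probability at least $1-C_D\eta$.

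At a regular center, the good part of $\{\rho'\le r_+\}$ has mass at least $p$, so (13) gives $r\le(1+5\eta)r_+$. The good part of $\{\rho\le r\}$ has mass at least $(1-\eta)p$, so $r_-\le(1+C\eta)r$. For good elements it follows that
$$\frac{\rho'}{r_+}\le\frac\rho r+C\eta\quad\text{if }\rho<r,\qquad\frac\rho r\le\frac{\rho'}{r_-}+C\eta\quad\text{if }\rho'<r_-.$$
Both open balls have mass at most $p$. Integrating over $(l,u')$ gives
$$\mathbb E(1-\rho'/r_-)_+-C\eta p\le\mathbb E(1-\rho/r)_+\le\mathbb E(1-\rho'/r_+)_++C\eta p.$$
The middle term equals $(1+k(1-m_i))/N$. By (3), the outer expectations equal $(1\pm\eta)p\,(\xi^\pm(u)+1)/(d+1)$. Dividing by $p$ proves (11). The last claim follows because all three statistics lie in $[-1,d]$. □

**Theorem 2.** *Let $\mu$ be any $d$-rectifiable probability measure on $\mathbb R^D$, and assume (1). Then*
$$\lim_{N\to\infty}-\frac1N\log\mathbb P(\hat d\le s)=I_d\Big(\frac{d-s}{s+1}\Big)\qquad(0<s<d),$$
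$$\lim_{N\to\infty}-\frac1N\log\mathbb P(\hat d\ge s)=I_d\Big(\frac{d-s}{s+1}\Big)\qquad(s>d).$$

*Proof.* Put $z=(d-s)/(s+1)$. We treat $z>0$, where the event is $\{Z_N\ge z\}$. For $z<0$, reverse the inequalities on $Z_N$ and $\Phi$ and exchange $v^+$ and $v^-$. Let $C_D$ be the constant of Lemma 4.

*Upper bound on the probability.* Take $\eta$ small and $h=I_d(z-2C_D\eta)$. Choose $\delta\le\eta$ with $2\delta^{\eta^2}\le e^{-h}$. More than $\eta^2N$ pairs lie outside $G$ with probability at most $2^N\delta^{\eta^2N}\le e^{-Nh}$.

Let $\hat v$ be the histogram of the $U_i$. We count types, as in [2]. A given histogram occurs with probability at most $e^{-NH(\hat v)}$, and there are at most $\binom{N+n_N}{n_N}=e^{o(N)}$ histograms. Hence $H(\hat v)\ge h$ with probability at most $e^{-Nh+o(N)}$.

Outside these two events, Lemma 4 applies to $v=(1-\eta^2)\hat v+\eta^2$, and $H(v)<h$ by convexity. The definition of $I_d$ gives $\Phi(v^+)\le z-2C_D\eta$, so $Z_N<z$. Now let $\eta\to0$ and use the continuity of $I_d$.

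*Lower bound on the probability.* Take a profile $w$ with $\Phi(w)>z$. Choose $\eta$ with $\Phi(w)-2C_D\eta>z$, and put $\delta=\eta^2/(2\sup w)$. Let $v_N$ be the density for which $v_N^-$ is the tiling of its period cell by $w$. Then $\Phi(v_N^-)\to\Phi(w)$ and $H(v_N)\to H(w)$.

Reweight the law of each pair by $v_N(U_i)$. A pair now lies outside $G$ with probability at most $\eta^2/2$. The expected total variation error of the cell frequencies is at most $\sqrt{n_N/N}\to0$. By Lemma 4, $Z_N>z$ with probability tending to one under the new law.

Under this law, the log-likelihood ratio $\sum_i\log v_N(U_i)$ is $NH(w)+o(N)$ in probability, because its terms are independent and uniformly bounded. Therefore $\mathbb P(Z_N>z)\ge e^{-NH(w)-o(N)}$. Take the infimum over $w$. □

**Corollary 1.** *Under the assumptions of Theorem 2, $\hat d\to d$ almost surely. This conclusion and the upper bounds on the error probabilities remain true if $k$ is chosen from the data, in any way, between two deterministic sequences that satisfy (1).*

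*Proof.* Apply Theorem 2 to the admissible $k$ with the largest error probability at each $N$. A union bound over at most $N$ values does not change the exponent. Since $I_d>0$, the Borel–Cantelli lemma applies. □

### 2.3 Median Correction

An error of order one in $\hat d$ corresponds to $Z_N$ of order $1/d$. By (8), a profile of small entropy produces such an error only through a minority of centers. This suggests discarding them. Let $\tilde m$ be a median of $m_1,\dots,m_N$, and put $\tilde d=\tilde m/(1-\tilde m)$.

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, under the assumptions of Theorem 2 and for $0<\epsilon\le\frac12$,*
$$\mathbb P(|\tilde d-d|\ge\epsilon)\le\exp\big(-c_1\epsilon^2N+o(N)\big).$$

*Proof.* For every profile, the set $\{|\xi|>\epsilon/(4d)\}$ has measure at most $CH/\epsilon^2$. For $d\ge3$, use (8) with $T=2$ and $\lambda=\epsilon/8$, together with $|\{\tau>2\}|\le|\{q>c_0\}|\le CH$. For $d\le2$, use (9) and Markov's inequality. Since $w\le2+2g^2$, the $w$-mass of this set is also at most $CH/\epsilon^2$. It is at most $1/8$ when $H\le h:=c_1\epsilon^2$ and $c_1$ is small enough.

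Repeat the upper bound argument of Theorem 2 with this $h$. Outside an event of probability $e^{-Nh+o(N)}$, Lemma 4 applies with $H(v)<h$. If $\eta$ is small enough, (11) shows that more than half of the indices satisfy $|d-(d+1)m_i|\le\epsilon/(3d)$. The same bound then holds for $|z|$, where $z=d-(d+1)\tilde m$. Thus $|\tilde d-d|=(d+1)|z|/(1+z)<\epsilon$. □

## 3 Exponent Evaluation

We construct three families of profiles (see Section 3.1) and use them to find the order of $I_d$ (see Section 3.2). The constructions do not rely on Theorems 2 and 3.

### 3.1 Profile Description

**Clusters.** Let $0<\rho<1/7$, $b=1-\rho$ and $\ell=b^{1/d}$. On a large torus of volume $nb$, a maximal $\ell$-separated set has at least $n$ points. Keep $n$ of them. Let $w_0=\rho^{-d}$ on the balls of radius $\rho\ell$ about these points and $w_0=0$ elsewhere. Put $w=(1-\rho)w_0+\rho$. Then $H(w)\le d\log(1/\rho)$.

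For $x$ in one of these clusters, $B(x,(1-2\rho)\ell)$ has mass at most $b<1$, so $r(x)\ge(1-2\rho)\ell$. The whole cluster lies within $2\rho\ell$ of $x$. By (3),
$$\Phi(w)+1\ge(d+1)(1-\rho)^3(1-4\rho)\ge(d+1)(1-7\rho).$$
Letting $\rho\to0$ shows that $I_d$ is finite on $(0,d)$. Taking $\rho=1/30$ gives
$$I_d(d/2)\le d\log30. \tag{14}$$

**Chains.** In a period cell of volume $n$, place $n^2$ uniform balls of mass $1/n$ and radius $\epsilon^{n^2+1}$ at the points $\epsilon^je_1$, $1\le j\le n^2$. Mix this density with the constant $1$, giving the constant weight $\epsilon$. Take $\epsilon$ small.

From a point of the $j$-th ball, with $j\le n^2-2n$, the later balls have total mass greater than one and lie at distances in $\epsilon^j[1-3\epsilon,1+3\epsilon]$. The mass closer than this is at most $1/n+\epsilon$. By (3), $\Phi\to-1$ as $\epsilon\to0$ and then $n\to\infty$. Hence $I_d$ is finite on $(-1,0)$.

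**Hubs.** Let $d$ be large, $\epsilon=d^{-2}$ and $\rho=4^{-1/d}$. A hub is the function
$$\beta(y)=\epsilon^{-d}1_{\{|y|\le\epsilon\}}+4d^2\,1_{\{|y|\le\rho\}}.$$
It consists of a *core* of mass $1$ and a *halo* of mass $d^2$. On a large torus of volume $n(d^2+2)$, take independent uniform points $P_1,\dots,P_n$ and put
$$w=(d^2+2)^{-1}+\sum_{j=1}^n\beta(\cdot-P_j).$$

Draw $x$ from this mixture. With probability $1-O(d^{-2})$ it comes from a halo. Given $x$ and its hub, the rest of $w$ has expectation at most one at every point. Also, $x$ lies in the core of its hub with probability $O(d^{-2})$. Jensen's inequality therefore gives
$$\mathbb EH(w)=\mathbb E\log w(x)\le\log(1+4d^2)+O(d^{-2})\cdot d\log d\le C\log d.$$

If $x$ comes from the halo of $P_j$, then $r(x)\le|x-P_j|+\epsilon\le\rho+\epsilon$, because the core has mass one. The expectation of (3) splits into three parts.

- The core of $P_j$ contributes at most $2(d+1)\epsilon\,\mathbb E|x-P_j|^{-1}=o(1)$.
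- The halo of $P_j$ contributes at most $(d+1)d^2\,\mathbb P(|Y-Y'|\le1.1)$, where $Y,Y'$ are independent and uniform in the unit ball. This is $o(1)$: except with exponentially small probability, both norms exceed $0.9$ and the cosine of the angle is below $0.2$.
- The rest of $w$ contributes at most $(d+1)\int(1-|y|/(\rho+\epsilon))_+\,\mathrm dy=(\rho+\epsilon)^d=\frac14+o(1)$.

The other draws contribute $O(1/d)$, so $\mathbb E(\Phi(w)+1)\le\frac14+o(1)$. By Markov's inequality, some realization has both $\Phi(w)<-\frac12$ and $H(w)\le4\,\mathbb EH(w)$. Chains cover the finitely many remaining values of $d$. For all $d\ge1$ we obtain
$$I_d(-\tfrac12)\le C\log(d+1). \tag{15}$$

### 3.2 Results

**Theorem 4.** *For every $d\ge1$,*
$$cz\le I_d(z)\le Cz\qquad(0<z\le d/2),$$
$$c|z|\log(d+1)\le I_d(z)\le C|z|\log(d+1)\qquad(-\tfrac12\le z<0).$$
*In particular, both inequalities of Theorem 1 are sharp up to absolute constants.*

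*Proof.* The lower bounds follow from Theorem 1. The upper bounds follow from (10), (14) and (15). □

Table 1 lists the consequences for errors that survive rounding.

**Table 1.** Asymptotic value of $-\frac1N\log\mathbb P(\text{event})$ for every $d$-rectifiable law and every $k$ satisfying (1). All implied constants are absolute.

| Estimator | Event | Exponent |
|---|---|---|
| IDEA | $\hat d\le d-\frac12$ | $\asymp1/d$ |
| IDEA | $\hat d\ge d+\frac12$ | $\asymp\log(d+1)/d$ |
| Median variant | $\lvert\tilde d-d\rvert\ge\frac12$ | $\ge c$ |

## 4 Conclusions and Future Works

We have strengthened the consistency of IDEA to an exact error exponent, valid for all rectifiable distributions over the whole range (1). The exponent is linear in small errors, and its dependence on the dimension is determined up to absolute constants in both tails. In high dimension, underestimation is exponentially more likely than overestimation.

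Theorems 2 and 3 are asymptotic. Their $o(N)$ terms depend on $\mu$, $D$ and $(k_N)$, so they do not say how large a sample must be before the exponential regime begins. It remains open how the exponent depends on a fixed $k$, and what the best constants in Theorem 1 are.
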